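# A Short Convergence Proof for a Riemannian Fletcher–Reeves Method for Doubly Stochastic Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Bai, Zhao, and Ching applied a modified Riemannian Fletcher–Reeves method with Armijo-type backtracking to a least squares model of the doubly stochastic inverse eigenvalue problem. They proved that the gradient norms have lower limit zero along every infinite run. We give a short, self-contained proof of their theorem. It rests on a one-step inequality for a nonnegative potential and uses neither the Zoutendijk condition nor any other infinite series. It also shows that, infinitely often, the squared gradient norm is at most a constant times the remaining decrease of the cost. The argument covers their modified initial step length and their model with prescribed entries.

**Key words.** inverse eigenvalue problem, doubly stochastic matrix, Riemannian Fletcher–Reeves method, global convergence, potential function

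**AMS subject classifications.** 65F18, 65K05, 90C26

## 1. Introduction.

A real square matrix is doubly stochastic if its entries are nonnegative and all its row and column sums equal 1. The doubly stochastic inverse eigenvalue problem (DSIEP) asks for such a matrix with a given spectrum.

**DSIEP.** *For a list $\lambda_1,\dots,\lambda_n$ of complex numbers that is closed under conjugation, construct a doubly stochastic matrix of order $n$ having this list as its spectrum.*

Yao, Bai, Zhao, and Ching [12] approached the DSIEP by minimizing a least squares cost $h$ on a product of matrix manifolds. Their algorithm is a Riemannian version of the modified Fletcher–Reeves method of Zhang, Zhou, and Li [13]. Their main theorem [12, Theorem 4.5] states that the gradients $g_k$ along an infinite run satisfy $\liminf_{k\to\infty}\|g_k\|=0$.

The proofs in [12, 13] follow a scheme that goes back to Zoutendijk [14] and Al-Baali [2]. Let $d_k$ be the search direction and put $w_k=\|d_k\|^2/\|g_k\|^4$. One first establishes the Zoutendijk condition $\sum 1/w_k<\infty$. One then supposes that the gradients stay away from zero, solves a recurrence to get $w_k=O(k)$, and contradicts the divergence of the harmonic series. The same scheme is used on manifolds by Sato and Iwai [9] and Sato [8], and in recent work of Lucambio Pérez and Prudente on vector optimization [5, Theorem 4.3]. Neumaier, Kimiaei, and Azmi [7] analyze a closely related Euclidean direction within a different algorithm.

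In this paper, we replace that scheme by a potential. Let $r_k=h(x_k)-\lim_j h(x_j)$ be the decrease that remains at the iterate $x_k$. We show that, for a constant $\kappa>0$,

$$
r_{k+1}w_{k+1}\le r_kw_k-\kappa+\frac{r_{k+1}}{\|g_{k+1}\|^2}.
$$

Since $r_kw_k$ is nonnegative, the last term exceeds $\kappa/2$ infinitely often. Since $r_k\to0$, the theorem follows. In addition, we estimate the line search directly at every iteration, which removes the need in [12] to prove first that the steps tend to zero.

The ingredients are of known types, and we prove each in the form needed. The recurrence for $w_k$ appears in [12, 13]. Directions written through a projection orthogonal to the gradient were used by Cheng [4]; see also the survey [6]. Our lower bound on the decrease is an efficiency estimate in the sense of Warth and Werner [11], and we derive it from a quadratic bound on the pullback, as do Boumal, Absil, and Cartis [3]. The potential is modeled on the quotient of a remainder by a term that occurs in the converse of Kummer's test [10]. We are not aware of an earlier use of it for Fletcher–Reeves methods.

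We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, extended to tuples of matrices. The symbol $\odot$ denotes the entrywise product, $\mathbf e$ the vector of ones, and $\mathcal O(n)$ the orthogonal group.

Sections 2 and 3 recall the definitions, the model, and the algorithm. Section 4 contains the whole convergence proof. Section 5 treats prescribed entries, and section 6 compares the proof with the original one.

## 2. Preliminaries.

We follow the terminology of [1]. Let $\mathcal M$ be a smooth embedded submanifold of a Euclidean space, with the induced metric. Denote by $\Pi_x$ the orthogonal projection onto the tangent space $T_x\mathcal M$. The gradient of a smooth function $f$ at $x$ is the vector $\operatorname{grad}f(x)\in T_x\mathcal M$ that represents the differential $\mathrm Df(x)$.

A *retraction* is a smooth map $(x,v)\mapsto R_x(v)$ from the tangent bundle to $\mathcal M$ such that $R_x(tv)=x+tv+O(t^2)$ as $t\to0$. By the chain rule,

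$$
\frac{d}{dt}f(R_x(tv))\Big|_{t=0}=\langle\operatorname{grad}f(x),v\rangle. \tag{2.1}
$$

## 3. Doubly stochastic inverse eigenvalue problem.

The model and the method in this section are those of [12].

**3.1. Reformulation.** Let $\Lambda$ be the real block diagonal matrix with a block $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$ for each prescribed nonreal pair $a\pm b\sqrt{-1}$ and a block of order one for each prescribed real eigenvalue. Let $\mathcal U$ be the linear space of strictly upper triangular matrices that vanish wherever $\Lambda$ is nonzero. Let $\mathcal{OB}$ be the set of real $n\times n$ matrices whose rows are unit vectors. For $x=(Z,Q,U)$ in

$$
\mathcal M:=\mathcal{OB}\times\mathcal O(n)\times\mathcal U,
$$

define

$$
H(x):=\big(Z\odot Z-Q(\Lambda+U)Q^T,\ (Z\odot Z)^T\mathbf e-\mathbf e\big),\qquad h(x):=\tfrac12\|H(x)\|^2. \tag{3.1}
$$

If $h(x)=0$, then $Z\odot Z$ solves the DSIEP. We do not assume that $h$ has a zero.

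**3.2. Basic properties.** The set $\mathcal M$ is a closed embedded submanifold of $(\mathbb R^{n\times n})^3$. A triple $(\xi,\zeta,\eta)$ is tangent at $(Z,Q,U)$ exactly when each row $\xi_i$ of $\xi$ is orthogonal to the corresponding row of $Z$, the matrix $Q^T\zeta$ is skew-symmetric, and $\eta\in\mathcal U$. Put

$$
R_x(\xi,\zeta,\eta):=\big(N(Z+\xi),\ \operatorname{qf}(Q+\zeta),\ U+\eta\big).
$$

Here $N$ scales each row to unit length, and $\operatorname{qf}$ is the orthogonal factor in the QR decomposition whose triangular factor has positive diagonal.

This is a standard retraction [1, section 4.1]. Indeed, row $i$ of $Z+t\xi$ has squared length $1+t^2\|\xi_i\|^2$, and $(Q+t\zeta)^T(Q+t\zeta)=I+t^2\zeta^T\zeta$. Both normalizations are therefore smooth on the whole tangent bundle, and they change their arguments by $O(t^2)$.

Tangent vectors are transported to a new point $x$ by the projection $\Pi_x$.

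**3.3. A Riemannian Fletcher–Reeves conjugate gradient method.**

**Algorithm 3.1** ([12, Algorithm 3.1]).

**Step 0.** Choose $x_0\in\mathcal M$, $\alpha\ge1$, $\rho,\delta_1\in(0,1)$, and $\delta_2\ge0$. Put $k=0$.

**Step 1.** Compute $g_k:=\operatorname{grad}h(x_k)$. Stop if $g_k=0$.

**Step 2.** If $k=0$, put $d_0:=-g_0$. Otherwise put $y_k:=\Pi_{x_k}d_{k-1}$ and

$$
d_k:=-g_k+\beta_ky_k-\theta_kg_k,\qquad
\beta_k:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad
\theta_k:=\frac{\langle g_k,y_k\rangle}{\|g_{k-1}\|^2}. \tag{3.2}
$$

**Step 3.** Let $\alpha_k$ be the largest $t\in\{\alpha,\alpha\rho,\alpha\rho^2,\dots\}$ for which

$$
h(R_{x_k}(td_k))-h(x_k)\le\delta_1t\langle g_k,d_k\rangle-\delta_2t^2\|d_k\|^2. \tag{3.3}
$$

**Step 4.** Put $x_{k+1}:=R_{x_k}(\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

This statement differs from [12] in two details, neither of which restricts the result.

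- The stopping test in [12] is $h(x_k)=0$. This implies $g_k=0$, and whenever $g_k=0$ the coefficient $\beta_{k+1}$ is undefined. The two tests thus give the same infinite runs.
- In [12], $\delta_2$ is positive. We also allow $\delta_2=0$, which is the ordinary Armijo rule.

## 4. Global convergence.

We begin with Taylor's formula on the level set $\Omega:=\{x\in\mathcal M: h(x)\le h(x_0)\}$.

**Lemma 4.1.** *The set $\Omega$ is compact, and there is a constant $L\ge1$ such that*

$$
h(R_x(v))-h(x)\le\langle\operatorname{grad}h(x),v\rangle+L\|v\|^2 \tag{4.1}
$$

*for all $x\in\Omega$ and $v\in T_x\mathcal M$ with $\|v\|\le\|\operatorname{grad}h(x)\|$.*

*Proof.* The set $\Omega$ is closed. It is bounded because its points satisfy $\|Z\|=\|Q\|=\sqrt n$ and

$$
\|\Lambda+U\|=\|Q(\Lambda+U)Q^T\|\le\|Z\odot Z\|+\|H(x)\|\le\sqrt n+\sqrt{2h(x_0)}.
$$

Hence the triples $(x,u,s)$ with $x\in\Omega$, $u$ a unit vector in $T_x\mathcal M$, and $0\le s\le\|\operatorname{grad}h(x)\|$ form a compact set. On it, the continuous function $\partial_s^2\,h(R_x(su))$ is at most $2L$ for some $L\ge1$. Taylor's formula in $s$ and (2.1) give (4.1). ∎

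Next we estimate a single iteration. Put

$$
w_k:=\frac{\|d_k\|^2}{\|g_k\|^4},\qquad w_{-1}:=0,\qquad c:=\frac{1-\delta_1}{L+\delta_2}\in(0,1),\qquad\kappa:=\delta_1\rho c.
$$

**Lemma 4.2.** *At every iteration with $g_k\ne0$, the step length $\alpha_k$ exists, $w_k>0$, and*

$$
w_k\le w_{k-1}+\frac1{\|g_k\|^2},\qquad h(x_{k+1})\le h(x_k)-\frac{\kappa}{w_k}. \tag{4.2}
$$

*Proof.* For $k\ge1$, (3.2) shows that $\theta_kg_k$ is the component of $\beta_ky_k$ along $g_k$. So $d_k+g_k$ is orthogonal to $g_k$ and has norm at most $\beta_k\|y_k\|\le\beta_k\|d_{k-1}\|$. Therefore

$$
\langle g_k,d_k\rangle=-\|g_k\|^2,\qquad \|g_k\|^2\le\|d_k\|^2\le\|g_k\|^2+\|g_k\|^4w_{k-1}. \tag{4.3}
$$

These relations also hold for $k=0$. They give $w_k>0$ and the first inequality in (4.2).

By induction on $k$, we may assume that $x_k\in\Omega$. Let $0<t\le\sigma:=c\|g_k\|^2/\|d_k\|^2$. By (4.3), $\|td_k\|\le\|g_k\|$. Thus (4.1) and the choice of $c$ give

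$$
h(R_{x_k}(td_k))-h(x_k)\le-t\|g_k\|^2+Lt^2\|d_k\|^2\le-\delta_1t\|g_k\|^2-\delta_2t^2\|d_k\|^2,
$$

which is (3.3). Since $\sigma<1\le\alpha$, some trial value $\alpha\rho^j$ lies in $(\rho\sigma,\sigma]$. Hence $\alpha_k$ exists and exceeds $\rho\sigma$. By (3.3), the step lowers $h$ by at least $\delta_1\rho\sigma\|g_k\|^2=\kappa/w_k$. ∎

The main theorem of [12] is assertion (4.5) below.

**Theorem 4.3.** *Let $\{x_k\}$ be an infinite sequence produced by Algorithm 3.1. Then $h(x_k)$ decreases to a limit $h_*\ge0$, and*

$$
\|\operatorname{grad}h(x_k)\|^2\le\frac2\kappa\,\big(h(x_k)-h_*\big)\quad\text{for infinitely many }k. \tag{4.4}
$$

*In particular,*

$$
\liminf_{k\to\infty}\|\operatorname{grad}h(x_k)\|=0. \tag{4.5}
$$

*Proof.* The values $h(x_k)$ are nonnegative and decreasing, so $h_*$ exists and $r_k:=h(x_k)-h_*$ decreases to zero. Applying the two inequalities in (4.2) in turn, we get

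$$
r_{k+1}w_{k+1}\le r_{k+1}w_k+\frac{r_{k+1}}{\|g_{k+1}\|^2}\le r_kw_k-\kappa+\frac{r_{k+1}}{\|g_{k+1}\|^2}. \tag{4.6}
$$

The nonnegative sequence $r_kw_k$ cannot fall by $\kappa/2$ or more at every step from some index on. Hence $r_k/\|g_k\|^2>\kappa/2$ infinitely often. This proves (4.4), and (4.5) follows because $r_k\to0$. ∎

*Remark 4.4.* A variant in [12, (3.19)] first tries the step length

$$
t_k:=\frac{|\langle g_k,d_k\rangle|}{\|\mathrm DH(x_k)[d_k]\|^2}.
$$

It takes $\alpha_k=t_k$ if the denominator is nonzero and $t_k$ satisfies (3.3), and otherwise it uses Step 3. Theorem 4.3 holds for this variant with $\kappa$ replaced by $\min\{\kappa,\delta_1/B^2\}$, where $B>0$ bounds the operator norm of $\mathrm DH$ on the compact set $\Omega$. Indeed, an accepted $t_k$ is at least $\|g_k\|^2/(B^2\|d_k\|^2)$, so it lowers $h$ by at least $\delta_1/(B^2w_k)$. Thus (4.2) holds with the new constant.

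## 5. DSIEP with prescribed entries.

Suppose that the entries at a set $\mathcal L$ of positions are prescribed and nonnegative. Let $C$ be the matrix with these entries on $\mathcal L$ and zeros elsewhere. As in [12, section 5], assume that $a_i:=1-\sum_jC_{ij}>0$ for every $i$.

The model of [12] replaces $\mathcal{OB}$ by the set $\widehat{\mathcal{OB}}$ of matrices that vanish on $\mathcal L$ and whose $i$th row has length $\sqrt{a_i}$. Its cost $\phi$ is obtained from (3.1) by replacing $Z\odot Z$ with $C+Z\odot Z$ in both places. The map $N$ now scales row $i$ to length $\sqrt{a_i}$, and tangent vectors are again transported by orthogonal projection.

**Corollary 5.1.** *Assume that all $a_i$ are positive, and apply Algorithm 3.1 to $\phi$ from any point of $\widehat{\mathcal{OB}}\times\mathcal O(n)\times\mathcal U$. Either it stops at a stationary point, or the conclusions of Theorem 4.3 hold for $\phi$ with some $\kappa>0$.*

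*Proof.* The set $\widehat{\mathcal{OB}}$ is a product of spheres in coordinate subspaces, so it is a compact manifold, and $R$ is a retraction as in section 3.2. The matrix $C+Z\odot Z$ is nonnegative with unit row sums, so its norm is at most $\sqrt n$. Hence the proof of Lemma 4.1 applies to $\phi$. The proofs of Lemma 4.2 and Theorem 4.3 use only that lemma and the nonnegativity of the cost. ∎

## 6. Concluding remarks.

The proof above shares with [12] a bound on the direction and a bound on the step length. It is simpler in two places.

First, [12] obtains the step length bound for large $k$. It does so by summing the decreases to show that the steps tend to zero, distinguishing cases for $\alpha_k$, and applying the mean value theorem with a Lipschitz bound on the gradients of the pullbacks. Here it suffices to test trial vectors no longer than the gradient, so one Taylor bound serves for all $k$.

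Second, the single inequality (4.6) replaces the Zoutendijk condition, the solution of the recurrence for $w_k$, and the comparison with the harmonic series. It also yields the additional estimate (4.4).

Like the theorem of [12], Theorem 4.3 concerns stationarity along a subsequence. It does not assert that the whole gradient sequence tends to zero or that $h_*=0$.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

[2] M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal., 5 (1985), pp. 121–124.

[3] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[4] W. Cheng, *A two-term PRP-based descent method*, Numer. Funct. Anal. Optim., 28 (2007), pp. 1217–1230.

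[5] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*, preprint, arXiv:2611.37617, 2026.

[6] Y. Narushima and H. Yabe, *A survey of sufficient descent conjugate gradient methods for unconstrained optimization*, SUT J. Math., 50 (2014), pp. 167–203.

[7] A. Neumaier, M. Kimiaei, and B. Azmi, *Globally linearly convergent nonlinear conjugate gradients without Wolfe line search*, preprint, Optimization Online, 2022.

[8] H. Sato, *Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses*, SIAM J. Optim., 32 (2022), pp. 2690–2717.

[9] H. Sato and T. Iwai, *A new, globally convergent Riemannian conjugate gradient method*, Optimization, 64 (2015), pp. 1011–1031.

[10] J. Tong, *Kummer's test gives characterizations for convergence or divergence of all positive series*, Amer. Math. Monthly, 101 (1994), pp. 450–452.

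[11] W. Warth and J. Werner, *Effiziente Schrittweitenfunktionen bei unrestringierten Optimierungsaufgaben*, Computing, 19 (1977), pp. 59–72.

[12] T.-T. Yao, Z.-J. Bai, Z. Zhao, and W.-K. Ching, *A Riemannian Fletcher–Reeves conjugate gradient method for doubly stochastic inverse eigenvalue problems*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 215–234.

[13] L. Zhang, W. J. Zhou, and D. H. Li, *Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search*, Numer. Math., 104 (2006), pp. 561–572.

[14] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
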